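\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HY}{\mathrm{HY}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assBone}{Assumption (B1)}
\newtheorem*{assBtwo}{Assumption (B2)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Central Limit Theorem for the Hayashi--Yoshida Estimator With Endogenous Sampling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
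When two assets are observed asynchronously, at times generated by hitting boundaries, the normalized error of the Hayashi--Yoshida estimator has a mixed normal limit with a bias. We give a short proof of this theorem of Potiron and Mykland (2017), under weaker assumptions. The error is a stochastic integral of an explicit two-dimensional process with short memory, and it is enough to find the law of that process at one fixed time. The mean of this law gives the asymptotic bias and its covariance matrix gives the asymptotic variance. The proof uses no blocks and no error estimates for hitting times. We also show that the original formulas for the limit require a correction, because they were derived for a thinned version of the estimator.
\end{abstract}

\section{Introduction}

The risk of a portfolio depends on how its assets move together. For two log-prices $X=(X^{(1)},X^{(2)})$ following a continuous It\^o process, this is measured by the integrated covariation $\langle X^{(1)},X^{(2)}\rangle_t$. Suppose that asset $k$ is observed at times $0=\tau_0^{(k)}<\tau_1^{(k)}<\cdots$, and put $I_i=[\tau^{(1)}_{i-1},\tau^{(1)}_i)$ and $J_j=[\tau^{(2)}_{j-1},\tau^{(2)}_j)$. The estimator of Hayashi and Yoshida (2005) is
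\begin{equation}\label{HY}
\HY_t=\sum_{i,j\ge1:\ \tau_i^{(1)},\,\tau_j^{(2)}<t}
\big(X^{(1)}_{\tau^{(1)}_i}-X^{(1)}_{\tau^{(1)}_{i-1}}\big)
\big(X^{(2)}_{\tau^{(2)}_j}-X^{(2)}_{\tau^{(2)}_{j-1}}\big)
\mathbf 1_{\{I_i\cap J_j\ne\emptyset\}} .
\end{equation}
Its limit theory has to deal with \emph{asynchronicity} and with \emph{endogeneity}, that is, dependence between times and prices.

\bigskip
For asynchronous times, Hayashi and Yoshida (2008, 2011) proved central limit theorems under independence or strong predictability. Koike (2013) allows endogenous times for a pre-averaged estimator. For a single asset, endogeneity can create an asymptotic bias (Fukasawa (2010), Li et al.\ (2014)). Hitting times of grids are studied by Fukasawa and Rosenbaum (2012), Robert and Rosenbaum (2012) and Vetter and Zwingmann (2017). Potiron and Mykland (2017), hereafter PM, treat both issues for (\ref{HY}) in their \emph{hitting boundary process with time process} (HBT) model. Their Theorem 1 is used by Clinet and Potiron (2021), and we know of no other proof of it.

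\bigskip
Our purpose is to give a simpler one. PM regroup (\ref{HY}) into 1-correlated terms and cut the data into blocks with a growing number of observations. On each block they compare every observation time, in moments and uniformly over the blocks, with its counterpart in a model with constant coefficients. They then prove ergodicity of a Markov chain embedded at random times, and convert sums over observations into integrals over time.

We stay in calendar time. The normalized error is $\int H^\alpha\cdot dX$ for an explicit process $H^\alpha$, so only time averages of functions of $H^\alpha$ are needed. A second moment computation reduces these to the law of $H^\alpha_s$ at \emph{one deterministic time} $s$. That law is decided by a window of \emph{fixed} rescaled length before $s$, where the continuous mapping theorem replaces all the comparison estimates. Ergodicity is also easier at deterministic times, since it comes down to a lower bound on a Gaussian density.

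\bigskip
Several ingredients are borrowed. Writing the error as a stochastic integral is the method of Hayashi and Yoshida (2011) and Dalalyan and Yoshida (2011). Reading the limit from the averages of an integrand and of its square goes back to Rootz\'en (1980); see also Fukasawa (2011), where a bias arises in the same way, and Lindberg and Rootz\'en (2013). Freezing slow coefficients is the averaging principle of Khasminskii (1968). Its use in the HBT model, together with a Doeblin minorization that waits for the boundaries to become flat, is due to PM. Besides textbook probability, we rely only on Jacod's stable limit theorem for martingales, a version of which also ends the proof of PM.

\bigskip
One part of the original statement has to change. The convergence asserted by PM holds in full, but the formulas that their Section 4.3 gives for the limit are not correct in general. We give the correct ones and a counterexample. We also show that our proof covers the thinned estimator for which their formulas were derived.

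\bigskip
Section 2 recalls the model. Section 3 states the theorem and compares the formulas, and Section 4 concludes. The theorem is proved in Sections 5.1--5.4 of the Appendix.

\section{Definition of the model}

We work on a filtered space satisfying the usual conditions, with a four-dimensional $(\cF_t)$-Brownian motion $W$. The prices $X$ and the \emph{time processes} $V=(V^{(1)},V^{(2)})$, which PM denote by $X^{(t,k)}$, form an It\^o process
\[
Y=(X,V),\qquad dY_t=\mu_t\,dt+\sigma_t\,dW_t .
\]
The case $V^{(k)}=X^{(k)}$ is allowed. We write $c_t$ and $\gamma_t$ for the $2\times2$ diagonal blocks of $\sigma_t\sigma_t^T$ belonging to $X$ and to $V$.

At time $t$, asset $k$ has two boundaries $d^{(k)}_t<0<u_t^{(k)}$, which are functions on $[0,\infty)$. We collect the four functions in $g_t$. Given the tick size $\alpha>0$, set $\tau_0^{(k)}=0$ and, omitting the superscript $(k)$,
\begin{equation}\label{times}
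\tau_i=\inf\Big\{t>\tau_{i-1}:\ \frac{V_t-V_{\tau_{i-1}}}{\alpha}\notin
\Big[d_t\Big(\frac{t-\tau_{i-1}}{\alpha^\beta}\Big),\,u_t\Big(\frac{t-\tau_{i-1}}{\alpha^\beta}\Big)\Big]\Big\}.
\end{equation}
The definition displayed by PM has $\beta=0$, while their Brownian scaling argument corresponds to $\beta=2$. We cover both values. The boundaries that matter in the limit are $\bar g_t:=g_t$ if $\beta=2$, and the constant functions $\bar g_t:\equiv g_t(0)$ if $\beta=0$.

\bigskip
We say that \emph{clock $k$ rings} when asset $k$ is observed. Let $\ell_k(t)$ be its last ring in $[0,t]$. Its \emph{state} at time $t$ consists of its \emph{age} $\alpha^{-2}(t-\ell_k(t))$ and its \emph{displacement} $\alpha^{-1}(V^{(k)}_t-V^{(k)}_{\ell_k(t)})$. The proof is built on the adapted process
\begin{equation}\label{H}
H_t^\alpha:=\alpha^{-1}\Big(X^{(2)}_t-X^{(2)}_{\ell_2(\ell_1(t))},\ \ X^{(1)}_t-X^{(1)}_{\ell_1(\ell_2(t))}\Big).
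\end{equation}

\section{Main result}

\subsection{Assumptions and Theorem}

Fix constants $0<g^-<g^+$ and $K>0$. Let $\cG$ be the set of quadruples $(d^{(k)},u^{(k)})_{k=1,2}$ of $K$-Lipschitz functions on $[0,\infty)$ that are constant on $[K,\infty)$ and such that $-d^{(k)}$ and $u^{(k)}$ take values in $[g^-,g^+]$. It is compact for the supremum norm.

\begin{assBone}
The drift $\mu$ is progressively measurable and locally bounded, and $\sigma$ is adapted and continuous. Almost surely, $\gamma_t$ is invertible for all $t\in[0,1]$.
\end{assBone}

\begin{assBtwo}
The process $g_t$ is adapted, takes values in $\cG$, and is continuous on $(0,1]$.
\end{assBtwo}

To describe the limit, take $\alpha=1$, no drift, and a parameter $\theta=(\sigma,g)$ that is nonrandom and constant in $t$. Lemma \ref{forget} shows that (\ref{H}) then converges in law as $t\to\infty$. We call the limit $\nu_\theta$. Returning to the general model, let $\theta_s:=(\sigma_s,\bar g_s)$, and let $m_s$ and $\Sigma_s$ be the mean and the covariance matrix of $\nu_{\theta_s}$.

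\begin{theorem}\label{main}
Assume (B1) and (B2), and let $\beta\in\{0,2\}$. The processes
\begin{equation}\label{ABAV}
AB_t:=\int_0^t m_s\cdot dX_s,\qquad AV_t:=\tr(c_t\Sigma_t)
\end{equation}
are adapted and, as $\alpha\to0$,
\begin{equation}\label{clt}
\alpha^{-1}\big(\HY_t-\langle X^{(1)},X^{(2)}\rangle_t\big)\longrightarrow AB_t+\int_0^t (AV_s)^{1/2}\,dZ_s
\end{equation}
stably in law as processes on $[0,1]$. Here $Z$ is a Brownian motion on an extension of the space, independent of $\cF_1$.
\end{theorem}

\begin{remark}(mode of convergence)
Stable convergence is convergence in law jointly with every $\cF_1$-measurable variable. We show that the left side of (\ref{clt}) is uniformly within $o_p(1)$ of a continuous process that converges stably in $C[0,1]$. In particular (\ref{clt}) holds for each fixed $t$.
\end{remark}

\begin{remark}(the assumptions of PM)
In each of its three scenarios, Assumption (A1) of PM makes the two rows of $\sigma_t$ that drive $V$ linearly independent, also at $t=0$ by continuity. So (A1) implies (B1). Their (A3) is (B2) with differentiable boundaries and with H\"older continuity in $t$ of order greater than $1/2$. We need neither of these additions, nor their correlation bound (A2), nor their Brownian filtration (A4).
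\end{remark}

\subsection{Comparison with the 1-correlated formulas for the bias and variance}\label{compare}

This subsection is not used in the proof of Theorem \ref{main}. Call a ring of clock 1 \emph{retained} if it is time $0$ or the first ring of clock 1 strictly after some ring of clock 2. These are the 1-correlated times of PM. Let $\HY^*$ be the estimator (\ref{HY}) computed after discarding the other observations of asset 1. Apart from end terms and the convention for simultaneous rings, $\HY^*$ is the regrouped sum of their Section 4.3. PM identify it with $\HY$. However, merging intervals of asset 1 creates new overlaps, and the additional products are not negligible.

Their constants are defined in the model with constant $\theta$, no drift and $\alpha=1$. Start clock 1 afresh at $R_0=0$. Let $S_i$ be the first ring of clock 2 at or after $R_i$, and $R_{i+1}$ the first ring of clock 1 after $S_i$. The states of clock 2 at the times $R_i$ form a Markov chain, which is started from an invariant law. For $i\ge2$, put
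\[
D_i=X_{S_i}-X_{\ell_2(R_{i-1})},\qquad
N_i=\big(X^{(1)}_{R_i}-X^{(1)}_{R_{i-1}}\big)D_i^{(2)}-c^{12}(R_i-R_{i-1}),
\]
and
\[
\phi^\tau=\E[R_2-R_1],\qquad \phi^{AC}=\E[N_2D_2]\in\R^2,\qquad \phi^{AV}=\E[N_2^2+2N_2N_3].
\]

\begin{example}(the two variances differ)
Let $\sigma$ be the identity matrix, with boundaries $\pm\eps$ for clock 1 and $\pm1$ for clock 2. The assumptions of PM hold, and the clocks are renewal processes independent of each other and of $X$. The exit time $\tau$ of Brownian motion from $[-1,1]$ has $\E\tau=1$ and $\E\tau^2=5/3$. By the renewal theorem, the mean ages of the clocks tend to $5\eps^2/6$ and $5/6$. Hence $m=0$ and
\[
AV=\lim_{t\to\infty}\E\big[t-\ell_2(\ell_1(t))+t-\ell_1(\ell_2(t))\big]=\tfrac53(1+\eps^2).
\]
In the formula of PM, the terms involving $\phi^{AC}$ vanish by the symmetry $X\mapsto-X$. What remains is
\[
\frac{\phi^{AV}}{\phi^\tau}=\frac{\E[(R_2-R_1)(S_2-\ell_2(R_1))]}{\E[R_2-R_1]} .
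\]
As $\eps\to0$, each $R_{i+1}-S_i$ tends to $0$. Thus $R_1-\ell_2(R_1)\to0$, and $(R_2-R_1,S_2-R_2)$ converges in law to two independent copies of $\tau$, with uniformly exponential tails. The ratio therefore tends to $\E\tau^2+(\E\tau)^2=8/3$, whereas $AV\to5/3$.
\end{example}

Let $\ell_1^*(t)$ be the last retained ring in $[0,t]$. A star will indicate that $\ell_1^*$ replaces $\ell_1$ in (\ref{H}).

\begin{proposition}\label{thin}
Theorem \ref{main} holds for $\HY^*$, with $\nu^*_\theta$ in place of $\nu_\theta$. For constant $\theta$ the above chain has an invariant law, and for any such law
\begin{equation}\label{phis}
c\,m^*=\phi^{AC}/\phi^\tau,\qquad AV^*=\phi^{AV}/\phi^\tau-(m^*)^Tc\,m^* .
\end{equation}
\end{proposition}

\begin{remark}(relation to the printed formulas)
The identities (\ref{phis}) are the formulas of PM in matrix form, with two adjustments. In the first coordinate of $\phi^{AC}$, PM stop the increment of $X^{(1)}$ at $R_2$, which omits $c^{12}\E[(X^{(1)}_{R_2}-X^{(1)}_{R_1})(S_2-R_2)]$. Also, the second identity follows from their expansion of $\langle\tilde M^n\rangle$ in their Section 8.4, but the cross terms in the last line of that computation contain an algebraic slip.
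\end{remark}

\section{Conclusion}

In the HBT model, the asymptotic bias and variance of the Hayashi--Yoshida estimator are given by the first two moments of one law on $\R^2$. The proof rests on three properties of the clocks: they ring often, they forget their initial state, and their rings depend continuously on the path. We have not examined the feasible estimators of the bias and variance proposed by PM, which are built from the thinned data.

\section{Appendix}

\subsection{Definition of the frozen model}

Stable convergence can be localized. We may therefore assume that, for a constant $L$,
\[
|\mu_t|\le L,\qquad \|\sigma_t\|\le L,\qquad \gamma_t\ge L^{-1}\mathrm{Id}.
\]
Indeed, stop $\sigma$ and switch off $\mu$ at a localizing time, and take $\sigma=\mathrm{Id}$ on the $\cF_0$-event where the bounds fail at the start. After time $1$ we keep $\sigma$ and $g$ constant and set $\mu=0$. Then $\theta_t$ lies in the compact set $\Theta$ of pairs $(\sigma,g)$ with $\sigma$ satisfying these bounds and $g\in\cG$. Below, $\alpha$ is small, and $C,\lambda>0$ are constants that depend only on $L,K,g^\pm$ and may change between occurrences.

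\bigskip
We first write the sampling rule as a deterministic map. Its inputs are boundaries $b=(d^{(k)}_t(a),u^{(k)}_t(a))_{k=1,2}$, continuous in $(t,a)$ and with $-d,u\in[g^-,g^+]$; initial ages and displacements $z=(a^{(k)},y^{(k)})_{k=1,2}$; and a continuous path $w=(x,v)$ in $\R^4$ with $w_0=0$. Omitting $(k)$, each clock rings at
\begin{align*}
t_1&=\inf\{t>0:\ y+v_t\notin[d_t(a+t),u_t(a+t)]\},\\
t_{i+1}&=\inf\{t>t_i:\ v_t-v_{t_i}\notin[d_t(t-t_i),u_t(t-t_i)]\}.
\end{align*}
Its state is $(a+t,y+v_t)$ before $t_1$ and $(t-t_i,v_t-v_{t_i})$ on $[t_i,t_{i+1})$. Let $\cH_t(b,z,w)$ be given by (\ref{H}) with $\alpha=1$ and $X=x$, where $\ell_k=0$ before the first ring. Boundaries and paths carry the topology of locally uniform convergence.

The \emph{frozen model} with parameter $\theta=(\sigma,g)\in\Theta$ has $b_t\equiv g$ and path $\tilde Y=(\tilde X,\tilde V)=\sigma\tilde W$, where $\tilde W$ is a Brownian motion. Its initial state $z$ is always \emph{admissible}, meaning that $d(a)\le y\le u(a)$ for both clocks. We put $\tilde H_t=\cH_t(g,z,\tilde Y)$. Since $g$ is flat after $K$, ages may be capped at $K$ without changing the rings. The capped state $\tilde z_t$ of the two clocks is a homogeneous Markov process.

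Finally, a time window $(s,t]$ is \emph{full} if both clocks ring in each of its three thirds. In that case $\ell_2(\ell_1(t))$ and $\ell_1(\ell_2(t))$ are rings inside the window, singled out by the order in which its rings occur. In particular,
\begin{equation}\label{restart}
\tilde H_{t+T}=\cH_T(g,\tilde z_t,\tilde Y_{t+\cdot}-\tilde Y_t)\quad\text{if $(t,t+T]$ is full.}
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}\label{tails}
For all $t\ge0$ and $T>0$,
\[
\P\big((t,t+\alpha^2T]\text{ is not full}\big)\le Ce^{-\lambda T},\qquad \E|H_t^\alpha|^4\le C .
\]
The same bounds hold in the frozen model, with $\alpha=1$, for all $\theta$ and $z$.
\end{lemma}

\begin{proof}
If clock $k$ is silent on $(t,t+\alpha^2T]$, then $U_r=\alpha^{-1}(V^{(k)}_{t+\alpha^2r}-V^{(k)}_t)$ stays in $[-2g^+,2g^+]$ for $r\le T$. The variance rate of $U$ is at least $1/L$, and its drift is bounded by $\alpha L$ (it is zero in the frozen model). While $U$ is in this interval, $\cos(\pi U_r/(6g^+))\ge1/2$. By It\^o's formula, for small $\lambda$ the process $e^{\lambda r}\cos(\pi U_r/(6g^+))$ is a supermartingale up to the exit time. So the silence has probability at most $2e^{-\lambda T}$. Applying this to each clock and each third gives the first bound.

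Let $n$ be the least positive integer such that $(t-\alpha^2n,t]$ is full or $\alpha^2n\ge t$. Then $\P(n=j)\le Ce^{-\lambda j}$ and $|H^\alpha_t|\le2O_n$, where $\alpha O_j$ is the oscillation of $X$ on $[(t-\alpha^2j)^+,t]$. The Burkholder--Davis--Gundy inequality gives $\E O_j^8\le Cj^8$. By Cauchy--Schwarz, $\E|H_t^\alpha|^4\le C\sum_j j^4e^{-\lambda j/2}$.
\end{proof}

\begin{lemma}\label{repr}
Uniformly in $t\le1$,
\[
\alpha^{-1}\big(\HY_t-\langle X^{(1)},X^{(2)}\rangle_t\big)=\int_0^tH^\alpha_s\cdot dX_s+o_p(1).
\]
\end{lemma}

\begin{proof}
The rings do not accumulate, since $V^{(k)}$ moves by at least $\alpha g^-$ between two of them. Let $A^i_t$ and $B^j_t$ be the increments of $X^{(1)}$ over $I_i\cap[0,t]$ and of $X^{(2)}$ over $J_j\cap[0,t]$. Integration by parts gives
\[
A^i_tB^j_t=\int_0^t\mathbf 1_{I_i}B^j\,dX^{(1)}+\int_0^t\mathbf 1_{J_j}A^i\,dX^{(2)}+\int_0^t\mathbf 1_{I_i\cap J_j}\,d\langle X^{(1)},X^{(2)}\rangle .
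\]
The integrands vanish before $\tau^{(1)}_{i-1}\vee\tau^{(2)}_{j-1}$, and the event $\{I_i\cap J_j\neq\emptyset\}$ is known at that stopping time. Its indicator can thus be moved inside the integrals. For $s\in I_i$, the sum of $B^j_s$ over the $J_j$ that meet $I_i$ telescopes to $X^{(2)}_s-X^{(2)}_{\ell_2(\ell_1(s))}$. The same holds with the assets exchanged. Hence
\[
\sum_{i,j}A^i_tB^j_t\mathbf 1_{\{I_i\cap J_j\ne\emptyset\}}=\alpha\int_0^tH_s^\alpha\cdot dX_s+\langle X^{(1)},X^{(2)}\rangle_t .
\]
The left side differs from $\HY_t$ by the terms involving one of the two intervals in progress at $t$. These telescope into at most two products of two increments, each over a span of at most twice the mesh of the observations in $[0,1]$. By Lemma \ref{tails}, with probability tending to one, all the windows $(n\alpha^{3/2},(n+1)\alpha^{3/2}]$ with $0\le n\le\alpha^{-3/2}$ are full, and then the mesh is at most $2\alpha^{3/2}$. Since $X$ is H\"older continuous of order $2/5$, the difference is $O_p(\alpha^{6/5})=o_p(\alpha)$, uniformly in $t$.
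\end{proof}

\begin{lemma}\label{forget}
For each $\theta\in\Theta$ there is a law $\nu_\theta$ on $\R^2$ such that, from every initial state, the law of $\tilde H_t$ is within $Ce^{-\lambda t}$ of $\nu_\theta$ in total variation.
\end{lemma}

\begin{proof}
First step: we steer both displacements into the square $Q=[-g^-/2,g^-/2]^2$. Put $\eps=g^-/16$ and $t_*=2g^+/K$. Consider a clock in state $(a,y)$ with $y\ge0$; the case $y<0$ is symmetric. The function
\[
G(t)=u(a+t)-y-2Kt
\]
starts in $[0,g^+]$ and decreases at rate at least $K$. So $G(r)=-2\eps$ for some $r\le t_*$. Let $h(t)=2K(t\wedge r)$, and suppose that the path $v$ driving this clock satisfies $|v-h|\le\eps$ on $[0,t_*]$. Then $y+v\ge-\eps$ and $y+v_r>u(a+r)$, so the clock first rings at a time $t_1\le r$, on the upper boundary. There $G(t_1)=v_{t_1}-h(t_1)\le\eps$, whence $K(r-t_1)\le3\eps$. It follows that
\[
|v_t-v_{t_1}|\le2K(r-t_1)+2\eps\le g^-/2\qquad(t_1\le t\le t_*).
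\]
So the clock does not ring again, and its displacement at $t_*$ is in $[-g^-/2,g^-/2]$.

Choose such a function for each clock and let $h$ now denote the pair. By the Cameron--Martin formula and the symmetry of $\tilde V$,
\[
\P\Big(\sup_{[0,t_*]}|\tilde V-h|\le\eps\Big)\ge
\exp\Big(-\frac12\int_0^{t_*}\dot h^T\gamma^{-1}\dot h\,dt\Big)\,\P\Big(\sup_{[0,t_*]}|\tilde V|\le\eps\Big).
\]
The right side is bounded away from $0$, uniformly in $\theta$ and $z$.

\bigskip
Second step: we wait for a time $K$. Start from displacements $y\in Q$ and any ages. The bridge $\tilde V_t-(t/K)\tilde V_K$, $t\le K$, is independent of $\tilde V_K$. Suppose that its supremum norm is less than $g^-/2$ and that $y+\tilde V_K\in Q$. As $Q$ is convex, neither clock rings, so the capped ages at time $K$ are $(K,K)$ and the displacements are $y+\tilde V_K$. The probability of the bridge event and the density of $y+\tilde V_K$ on $Q$ are both uniformly bounded below.

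\bigskip
Third step: we conclude. By the first two steps, the law of $\tilde z_{t_*+K}$ always dominates $p$ times the law with ages $(K,K)$ and displacements uniform on $Q$, where $p>0$ does not depend on $\theta$ or $z$. This is Doeblin's condition: each period $t_*+K$ contracts total variation distances by the factor $1-p$. Hence for $t,t'\ge T$ the laws of $\tilde z_t$ and $\tilde z_{t'}$, from any two initial states, are within $Ce^{-\lambda T}$. By (\ref{restart}) and Lemma \ref{tails}, so are the laws of $\tilde H_{t+T}$ and $\tilde H_{t'+T}$. The Cauchy criterion gives $\nu_\theta$ and the stated bound.
\end{proof}

\begin{lemma}\label{cont}
Fix $\theta=(\sigma,g)\in\Theta$, an admissible $z$ and $T>0$. With probability at least $1-Ce^{-\lambda T}$, the map $\cH_T$ is continuous at $(g,z,\sigma\tilde W)$.
\end{lemma}

\begin{proof}
A Brownian motion that touches a Lipschitz curve for the first time crosses it immediately, by the strong Markov property and the law of the iterated logarithm. So, almost surely, the displacement stays strictly between the boundaries until a ring, and without the reset it would be strictly outside at times arbitrarily soon after. Strict inequalities on compact time sets survive small perturbations. By induction on $i$, each $t_i$ is therefore continuous at $(g,z,\sigma\tilde W)$. This includes the case $t_1=0$.

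Next, almost surely no clock rings at $T$, and the clocks never ring together at a positive time. To see this, fix a rational $q>0$ and condition on the past at $q$. At the next ring $t>q$ of clock $k$, the increment $\tilde V^{(k)}_t-\tilde V^{(k)}_q$ lies on one of two known Lipschitz functions of $t$. For $t=T$ this has probability zero. If the next rings of the two clocks coincide, then a nondegenerate planar Brownian motion minus one of four Lipschitz functions visits the origin at a positive time. This also has probability zero, by the Cameron--Martin theorem and because points are polar in the plane. Now take the union over $q$.

Small perturbations thus preserve the order of the positive rings up to $T$, and their position relative to $T$. If $(0,T]$ is full, it follows that $\ell_2(\ell_1(T))$ and $\ell_1(\ell_2(T))$ vary continuously, and so does $\cH_T$. Lemma \ref{tails} bounds the probability that it is not full.
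\end{proof}

For bounded continuous $f$, Lemmas \ref{forget} and \ref{cont} with $z=0$ give
\[
\limsup_{\theta'\to\theta}|\nu_{\theta'}(f)-\nu_\theta(f)|\le C\|f\|_\infty e^{-\lambda T}\quad\text{for every }T.
\]
So $\theta\mapsto\nu_\theta$ is weakly continuous. Its fourth moments are bounded, by Lemma \ref{tails}. Hence $m$ and $\Sigma$ are bounded, adapted and continuous on $(0,1]$, and the processes (\ref{ABAV}) are well defined and adapted.

\subsection{Computation of the limits of time averages}

\begin{lemma}\label{avg}
Let $f:\R^2\to\R$ be continuous with at most quadratic growth, and let $\eta$ be a bounded measurable process. Then
\[
\sup_{t\le1}\Big|\int_0^t\eta_s\big(f(H^\alpha_s)-\nu_{\theta_s}(f)\big)\,ds\Big|\overset{\P}{\longrightarrow}0 .
\]
\end{lemma}

\begin{proof}
First step: we reduce to fixed times. By truncation and the fourth moment bounds, we may take $f$ bounded, say $|f|\le1$. Put $\xi^\alpha_s=f(H_s^\alpha)-\nu_{\theta_s}(f)$. The integrals are uniformly Lipschitz in $t$, and $\eta$ can be approximated in $L^1(\P\otimes ds)$ by its averages over dyadic intervals. So it suffices to treat $\eta=1$ and a fixed $t$. Since
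\[
\E\Big(\int_0^t\xi^\alpha_s\,ds\Big)^2=2\iint_{0<r<s<t}\E[\xi^\alpha_r\xi^\alpha_s]\,dr\,ds ,
\]
it is enough to prove that $\E[\xi_r^\alpha\xi_s^\alpha]\to0$ for fixed $0<r<s$.

\bigskip
Second step: we rescale one window. Fix $T$ and let $s'=s-\alpha^2T$, which exceeds $r$ for small $\alpha$. Let $z^\alpha$ be the uncapped state of the clocks at $s'$, and set
\[
b^\alpha_t(a)=g_{s'+\alpha^2t}(\alpha^{2-\beta}a),\qquad
Y_t^\alpha=\frac{Y_{s'+\alpha^2t}-Y_{s'}}{\alpha},\qquad
W_t^\alpha=\frac{W_{s'+\alpha^2t}-W_{s'}}{\alpha}.
\]
By (\ref{times}), the rescaled observation times after $s'$ are exactly the rings generated by $(b^\alpha,z^\alpha,Y^\alpha)$. Therefore
\begin{equation}\label{window}
H_s^\alpha=\cH_T(b^\alpha,z^\alpha,Y^\alpha)\quad\text{if $(s',s]$ is full.}
\end{equation}
Almost surely, $\theta_{s'}\to\theta_s$, and $b^\alpha\to\bar g_s$ locally uniformly. Since $\sigma$ is bounded and continuous and $\mu$ is bounded, Doob's inequality gives $Y^\alpha-\sigma_{s'}W^\alpha\to0$ locally uniformly in probability.

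\bigskip
Third step: we pass to the limit. The triple $(\xi^\alpha_r,\theta_{s'},z^\alpha)$ is tight, the ages being tight by Lemma \ref{tails}. It is $\cF_{s'}$-measurable, hence independent of the Brownian motion $W^\alpha$. So every sequence $\alpha\to0$ has a subsequence along which
\[
(\xi_r^\alpha,\theta_s,b^\alpha,z^\alpha,Y^\alpha)\longrightarrow(\xi,\theta,g,z,\sigma\tilde W)\quad\text{in law,}
\]
where $\theta=(\sigma,g)$ and $\tilde W$ is a Brownian motion independent of $(\xi,\theta,z)$. The state $z$ is admissible for $g$, because $z^\alpha$ is admissible for $b_0^\alpha$. Conditionally on $(\xi,\theta,z)$, we are thus in the frozen model.

By Lemma \ref{cont}, the limit is a continuity point of $\cH_T$ outside an event of probability at most $Ce^{-\lambda T}$. Realize the convergence almost surely by Skorokhod's representation, and use (\ref{window}), Lemma \ref{tails} and the continuity of $\theta\mapsto\nu_\theta(f)$. Along the subsequence, this gives
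\[
\limsup\big|\E[\xi_r^\alpha\xi_s^\alpha]\big|\le
\Big|\E\Big[\xi\,\big\{f(\cH_T(g,z,\sigma\tilde W))-\nu_\theta(f)\big\}\Big]\Big|+Ce^{-\lambda T}.
\]
By Lemma \ref{forget}, applied conditionally, the first term is also at most $Ce^{-\lambda T}$. The constants do not depend on the subsequence, so $\limsup_{\alpha\to0}|\E[\xi_r^\alpha\xi_s^\alpha]|\le Ce^{-\lambda T}$. Let $T\to\infty$.
\end{proof}

\subsection{Computation of the limit law: proof of Theorem \ref{main}}

We use the following case of the theorem of Jacod (1997); see also Theorem IX.7.3 in Jacod and Shiryaev (2003).

\begin{quote}
Let $M^n=\int_0^\cdot\Gamma^n_s\cdot dW_s$ be square-integrable martingales on $[0,1]$, and let $v\ge0$ be bounded and predictable. Suppose that $\int_0^t\Gamma_s^n\,ds\to0$ and $\int_0^t|\Gamma^n_s|^2ds\to\int_0^tv_s\,ds$ in probability for each $t$. Then $M^n$ converges stably in $C[0,1]$ to $\int_0^\cdot v_s^{1/2}dZ_s$, where $Z$ is a Brownian motion independent of $\cF_1$.
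\end{quote}
The general theorem also has a condition on $\langle M^n,N\rangle$ for bounded martingales $N$ orthogonal to $W$. Here these brackets are zero, whatever the filtration.

Let $\mu^X$ and $\sigma^X$ be the first two rows of $\mu$ and $\sigma$, and put $\Gamma^\alpha_s=(\sigma_s^X)^T(H^\alpha_s-m_s)$. Then
\[
\int_0^tH^\alpha_s\cdot dX_s=AB_t+\int_0^t(H_s^\alpha-m_s)\cdot\mu_s^X\,ds+\int_0^t\Gamma_s^\alpha\cdot dW_s .
\]
Lemma \ref{avg} with linear $f$ shows that the drift term and $\int_0^t\Gamma^\alpha_s\,ds$ tend to $0$ in probability, uniformly in $t$. Expanding the square and using linear and quadratic $f$, it also gives
\[
\int_0^t|\Gamma_s^\alpha|^2ds=\int_0^t(H^\alpha_s-m_s)^Tc_s(H^\alpha_s-m_s)\,ds\overset{\P}{\longrightarrow}\int_0^t\tr(c_s\Sigma_s)\,ds .
\]
So $\int\Gamma^\alpha\cdot dW$ converges stably to $\int(AV)^{1/2}dZ$. As the convergence is stable, we may add the $\cF_1$-measurable process $AB$. Lemma \ref{repr} now gives (\ref{clt}). \qed

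\subsection{Thinned case: proof of Proposition \ref{thin}}

The retained rings are stopping times, so the identity in the proof of Lemma \ref{repr} applies to them. In a full window $(s,t]$, clock 2 rings in the first third and clock 1 in the second. This produces a retained ring before the last third. Hence $\ell_2(\ell_1^*(t))$ and $\ell_1^*(\ell_2(t))$ are again rings inside the window, singled out by the order of its rings. Nothing else about these times was used above, so Sections 5.1--5.4 apply to $\HY^*$.

\bigskip
We now work in the frozen model and drop the tildes. The capped states of clock 2 at the times $R_i$ form a Markov chain on a compact set. It is Feller, because the proof of Lemma \ref{cont} shows that the rings are almost surely continuous in the initial state and do not coincide. It therefore has an invariant law. Under any such law, the process seen from $R_i$ has the same distribution for all $i$. Each $R_i$ has exponential tails by Lemma \ref{tails}, so the moments below are finite.

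Integration by parts gives $N_i=\int h_i\cdot dX$, where
\[
h_i(t)=\Big(\mathbf 1_{[R_{i-1},R_i)}(t)\big(X^{(2)}_t-X^{(2)}_{\ell_2(R_{i-1})}\big),\ \
\mathbf 1_{[R_{i-1},S_i)}(t)\big(X^{(1)}_{t\wedge R_i}-X^{(1)}_{R_{i-1}}\big)\Big).
\]
The process $h_i$ vanishes outside $[R_{i-1},R_{i+1})$, and $H^*=h_2+h_3$ on $[R_2,R_3)$. By stationarity, $h_2$ on $[R_1,R_2)$ is distributed as $h_3$ on $[R_2,R_3)$, up to the shift in time. The part of $D_2$ before $R_1$ is orthogonal to $N_2$. It\^o's isometry thus yields
\begin{equation}\label{iso}
\phi^{AC}=\E\int_{R_2}^{R_3}c\,H^*_t\,dt,\qquad \phi^{AV}=\E\int_{R_2}^{R_3}(H_t^*)^Tc\,H_t^*\,dt .
\end{equation}

It remains to check a case of the Palm inversion formula (see Baccelli and Br\'emaud (2003)). For bounded $f$, the integrals of $f(H^*)$ over $[R_2,R_2+T]$ and $[R_3,R_3+T]$ have the same mean. Hence
\[
\E\int_{R_2}^{R_3}f(H^*_t)\,dt=\int_0^\infty\E\big[\mathbf 1_{\{R_2\le t<R_3\}}f(H^*_{t+T})\big]\,dt .
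\]
Condition on the past at $t$ and let $T\to\infty$. By (\ref{restart}) and Lemmas \ref{tails} and \ref{forget}, the right side tends to $\phi^\tau\nu^*_\theta(f)$. So the expected occupation measure of $H^*$ on $[R_2,R_3)$ is $\phi^\tau\nu_\theta^*$. Substituting this in (\ref{iso}) proves (\ref{phis}). \qed

\end{document}
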